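# WIENER FILTERING OF A SINGLE TRAJECTORY OF A GAUSSIAN SIGNAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian signal of unknown smoothness $\beta$ is observed in white noise of intensity $\epsilon\to0$. On average over the signal, the Wiener filter is the best pointwise estimator, and it can be mimicked without the logarithmic penalty of adaptive minimax estimation. We ask what risk can be guaranteed on the trajectory that is actually observed. Let $L=\log\log(1/\epsilon)$. On almost every trajectory, the best upper envelope of the risk is asymptotically equal to the minimax risk over the Sobolev ellipsoid of squared radius $2L$. It exceeds the Bayes risk by a factor of order $L^{1/(2\beta)}$, whereas the Wiener filter loses a factor of order $L$. No filter that mimics the Wiener filter attains the best envelope: the unavoidable extra factor is of order $(\log L)^{1-1/(2\beta)}$, and we find its exact constant. Both lower bounds are attained without knowing $\beta$.

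*Mathematics Subject Classification.* Primary 60G35, 62M20; Secondary 60F15, 62C12, 62C20.

*Key words and phrases.* Bayesian oracle, law of the iterated logarithm, minimax pointwise risk, Wiener filter.

## 1. Introduction

Suppose that a signal $f\in L_2[0,1]$ is observed in Gaussian white noise of intensity $\epsilon$, and that its value at a point $t_0$ is to be estimated as $\epsilon\to0$. In an orthonormal basis $\{\phi_i\}$, the observations and the target are

$$X_i=\theta_i+\epsilon\xi_i,\quad i\in\mathbb N,\qquad f(t_0)=\sum_{i=1}^\infty\phi_i(t_0)\theta_i, \tag{1}$$

where the $\xi_i$ are independent standard normal variables. The signal is random and independent of the noise. Its distribution $\pi=\pi_\beta$ is given by

$$\theta_i\overset{ind}{\sim}\mathcal N(0,i^{-2\beta}),\qquad \beta>1/2. \tag{2}$$

A filter $\hat f$ has a risk $R^*_\theta(\hat f)=E_\theta(\hat f-f(t_0))^2$ on each trajectory, which we call its *pathwise risk*, and a Bayes risk $R_\pi(\hat f)=E_\pi R^*_\theta(\hat f)$. The Bayes risk is minimized by the Wiener filter $\tilde f$, which is an oracle because it uses $\beta$. The minimum $R_0$ is of order $\epsilon^{2-1/\beta}$.

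This is also the minimax rate over Sobolev ellipsoids of smoothness $\beta$, and the Wiener filter attains it; see Li and Zhao (2002). When $\beta$ is unknown, the two problems behave differently. Lepski (1990) discovered that adaptive minimax estimation at a point costs a logarithmic factor, and Tsybakov (1998) found the exact constant for Sobolev classes. Babenko and Belitser (2011) showed that the Bayesian problem has no such penalty: their empirical Bayes filter has Bayes risk at most $(4+o(1))R_0$. For the $L_2$-loss, see Belitser and Enikeeva (2008) and Knapik et al. (2016).

The minimax risk refers to the worst signal and the Bayes risk to an average over signals, but an observer deals with one trajectory. In this paper we ask how small the pathwise risk can be kept, for all small $\epsilon$, on almost every trajectory. We also ask whether mimicking the oracle is still free of charge in this sense.

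Put $L=\log\log(1/\epsilon)$. Call $e_\epsilon$ an *envelope* of a filter if $\limsup_{\epsilon\to0}R^*_\theta(\hat f)/e_\epsilon=1$ for almost every $\theta$. Our results are as follows.

| Filters | Smallest envelope |
|---|---|
| the oracle $\tilde f$ | $\beta^{-1}L\,R_0$ |
| all filters with $R_\pi(\hat f)=O(R_0)$ | $2(2\beta L)^{\frac1{2\beta}}\Big(\dfrac{\log L}{2\beta-1}\Big)^{1-\frac1{2\beta}}R_0$ |
| all filters | the minimax risk over $\{\sum i^{2\beta}\theta_i^2\le 2L\}$, of order $L^{\frac1{2\beta}}R_0$ |

Thus the oracle has a suboptimal envelope on almost every trajectory of its own process. Moreover, Lepski's penalty reappears, with its usual exponent, as a triple logarithm of $1/\epsilon$. Here it is the price of mimicking the oracle. Ignorance of $\beta$ costs nothing: the lower bounds allow the filter to use $\beta$, and the filters attaining them do not use it. The filter attaining the second line has Bayes risk $(1+o(1))R_0$. We also determine the exact trade-off between excess Bayes risk and pathwise risk.

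The closest earlier results known to us are those of Cox (1993) and Freedman (1999). They showed that, for almost every draw from a Gaussian prior, the frequentist error of the Bayes estimator in a quadratic norm oscillates enough to destroy the coverage of credible balls infinitely often. Ritov et al. (2014) proved that the existence of a uniformly $\sqrt n$-consistent estimator implies $\sqrt n$-consistency of the posterior at almost every parameter. These papers concern the Bayes procedure itself. We have not found in the literature an optimization of the almost sure envelope over all estimators. Exceptional trajectories must be allowed in such a problem, because any given signal can be a point of superefficiency (Brown, Low and Zhao (1997)).

We borrow several ideas. The Cameron–Martin ball of squared radius $2L$ comes from Strassen (1964). The principle that a small risk at one signal forces a logarithmic loss at another is due to Lepski (1990) and Brown and Low (1996); Cai, Low and Zhao (2007) use it to compare global and local minimax risks. The balance of bias and threshold behind our constant is the one used by Tsybakov (1998). One of our filters is a limited translation rule in the sense of Efron and Morris (1971).

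## 2. Preliminaries

Write $a_i=\phi_i(t_0)$. Our only assumption on the basis is

$$\frac1n\sum_{i=1}^na_i^2\to1\quad\text{as } n\to\infty. \tag{3}$$

*Remark 2.1.* The trigonometric basis satisfies (3) at every $t_0$. Any other finite positive limit reduces to (3) on multiplying the target by a constant.

A filter is an arbitrary family, indexed by $\epsilon$, of Borel functions of $X$. Put

$$F(\theta)=\sum_i a_i\theta_i=f(t_0),\qquad F_y=\sum_{i>y}a_i\theta_i,\qquad V(y)=\sum_{i>y}a_i^2i^{-2\beta}.$$

We write $P$ for the joint law of $(\theta,X)$, and $\|\cdot\|_\pi$, $\|\cdot\|_\theta$ for the norms of $L_2(P)$, $L_2(P_\theta)$. For a sequence $h$, let $|h|^2=\sum h_i^2$ and $|h|_b^2=\sum i^{2b}h_i^2$. The projection of a number $x$ on $[-\lambda,\lambda]$ is denoted by $[x]_\lambda$. Constants may depend on $\beta$ and $(a_i)$, and in almost sure statements also on $\theta$. Throughout,

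$$\ell=\log(1/\epsilon),\quad L=\log\ell,\quad p=\frac1{2\beta},\quad N=\epsilon^{-1/\beta},\quad w_b(x)=\frac1{1+x^{2b}},\quad w=w_\beta .$$

Let $I=\int_0^\infty w$. We have $x^{2\beta}w^2=x^{-2\beta}(1-w)^2=w(1-w)=-pxw'$, so integration by parts gives

$$\int_0^\infty w(1-w)=pI,\qquad\int_0^\infty w^2=(1-p)I. \tag{4}$$

By (3), the distribution functions of the measures $y^{-1}\sum a_i^2\delta_{i/y}$ are bounded by $Cx$ and converge to $x$ as $y\to\infty$. Hence $V(y)\sim y^{1-2\beta}/(2\beta-1)$, and

$$\frac1y\sum_ia_i^2g_y(i/y)\to\int_0^\infty g \tag{5}$$

whenever $g_y$ converges to a continuous $g$ locally uniformly on $(0,\infty)$ and $|g_y(x)|\le C(1+x)^{-1-c}$ for some $c>0$. In particular, the sum may be restricted to $n'<i\le n''$ if $n'/y\to0$ and $n''/y\to\infty$.

The oracle and its Bayes risk are

$$\tilde f=E(F(\theta)|X)=\sum_ia_iw(i/N)X_i,\qquad R_0=\epsilon^2\sum_ia_i^2w(i/N)\sim I\epsilon^2N,$$

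and every filter satisfies

$$R_\pi(\hat f)=R_0+\|\hat f-\tilde f\|_\pi^2. \tag{6}$$

For a set $K$ of signals let $r(K)=\inf_{\hat f}\sup_{\theta\in K}R^*_\theta(\hat f)$. Write $r_\epsilon(Q)$ for this minimax risk when $K$ is the ellipsoid $\Theta_\beta(Q)=\{\theta:|\theta|_\beta^2\le Q\}$. The maximal risk of $\sum c_iX_i$ over the ellipsoid is $\epsilon^2\sum c_i^2+Q\sum(a_i-c_i)^2i^{-2\beta}$, whose minimum is $\epsilon^2\sum a_i^2w(i/(NQ^p))$. For a linear functional on a convex symmetric set in Gaussian white noise, the minimax linear quadratic risk is at most $5/4$ times the minimax risk (Donoho (1994)). Therefore

$$\frac45+o(1)\le\frac{r_\epsilon(2L)}{(2L)^pR_0}\le1+o(1). \tag{7}$$

If $\xi'$ is an independent copy of $\xi$, then $tX+\epsilon\sqrt{1-t^2}\,\xi'$ is an observation of $t\theta$. Randomization does not reduce quadratic risk, so

$$r_\epsilon(t^2Q)\ge t^2r_\epsilon(Q),\qquad0<t\le1. \tag{8}$$

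We need two standard Gaussian inequalities. Let $\Phi$ be the standard normal distribution function, $\mu$ a product of normal laws with variances $s_i^2>0$, and $\mu'$ its translate by $h$, where $\sum h_i^2/s_i^2\le d^2$. The Neyman–Pearson lemma gives, for every event $A$,

$$\Phi\big(\Phi^{-1}(\mu(A))-d\big)\le\mu'(A)\le\Phi\big(\Phi^{-1}(\mu(A))+d\big). \tag{9}$$

Also, for $Z\sim\mathcal N(0,\sigma^2)$ and $\lambda\ge0$,

$$E(Z-[Z]_\lambda)^2\le\sigma^2e^{-\lambda^2/(2\sigma^2)}. \tag{10}$$

The first lemma controls the bias of linear filters on a fixed trajectory. Put $\mathrm{LL}(y)=\log\log\max(y,e^e)$ and

$$D(b,y)=\sum_ia_i\big(1-w_b(i/y)\big)\theta_i.$$

We shall use the grid $y_j=\exp(j/\sqrt{\log j})$, $j\ge2$, for which

$$\log(y_{j+1}/y_j)\sim(\log j)^{-1/2},\qquad\log\log y_j=\log j-\tfrac12\log\log j. \tag{11}$$

**Lemma 2.1.** *For almost every $\theta$ there is $C_\theta<\infty$ such that*

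$$|F_y|\le C_\theta\,y^{1/2-\beta}\sqrt{\mathrm{LL}(y)}\quad\text{for all } y>0, \tag{12}$$

*and*

$$\limsup_{y\to\infty,\ b\to\beta}\ \frac{D(b,y)^2}{2pI\,y^{1-2\beta}\,\mathrm{LL}(y)}\le1. \tag{13}$$

*Proof.* The sequence $(F_n)$ is distributed as a Brownian motion evaluated at the times $V(n)$. So (12) follows from the law of the iterated logarithm at zero.

By (4) and (5), $D(\beta,y)$ is centered normal with variance $(1+o(1))pIy^{1-2\beta}$. The Borel–Cantelli lemma and (11) give (13) along $b=\beta$, $y=y_j$.

For general $(b,y)$, summation by parts yields $D(b,y)=-\int_0^\infty w_b'(x)F_{xy}\,dx$. Write $y=qy_j$ with $1\le q<y_{j+1}/y_j$. By (12) and the inequality $\mathrm{LL}(xy)\le2\,\mathrm{LL}(x)\mathrm{LL}(y)$,

$$\frac{|D(b,y)-D(\beta,y_j)|}{y_j^{1/2-\beta}\sqrt{2\,\mathrm{LL}(y_j)}}\le C_\theta\int_0^\infty\big|q^{-1}w_b'(x/q)-w'(x)\big|\,x^{1/2-\beta}\sqrt{\mathrm{LL}(x)}\,dx .$$

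For $2b\ge\beta$ we have $|w_b'(x)|\le2b\min(x^{\beta-1},x^{-\beta-1})$. By dominated convergence the integral tends to zero as $q\to1$ and $b\to\beta$. □

All our lower bounds rest on the next lemma. The risk of an arbitrary filter depends on the whole trajectory, so its values at different noise levels need not be nearly independent. The lemma does not require them to be.

Let $n_k=(k!)^2$ and $J_k=(n_{k-1},n_k]$. Let $\mathcal G_k$ be the $\sigma$-field generated by $\theta_1,\dots,\theta_{n_k}$. We write $P_k$ and $E_k$ for integration over the noise and the remaining coordinates of $\theta$, with these first $n_k$ coordinates held fixed.

**Lemma 2.2.** *Let $c,t\in(0,1)$, let $B_k$ be Borel sets of signals, and let $G_k\in\mathcal G_{k-1}$ satisfy $P(G_k)\to1$. Suppose that for all large $k$ and each value of $(\theta_i)_{i\le n_{k-1}}$ in $G_k$, there is a sequence $h$ supported by $J_k$ such that*

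$$|h|_\beta^2\le2t^2\log k,\qquad P_{k-1}\{\theta+h\in B_k\}\ge c.$$

*Then, almost surely, $\theta\in B_k$ for infinitely many $k$.*

*Proof.* Let $g_k(\theta)=P_k\{\theta\in B_k\}$ and $A_k=\{g_k\ge c/2\}\in\mathcal G_k$. Fix a value of the first $n_{k-1}$ coordinates in $G_k$, and the corresponding $h$. Since $h$ vanishes beyond $n_k$, we have $E_{k-1}g_k(\theta+h)\ge c$, and hence $P_{k-1}\{\theta+h\in A_k\}\ge c/2$. By (9), for large $k$,

$$P_{k-1}(A_k)\ge\Phi\big(\Phi^{-1}(c/2)-t\sqrt{2\log k}\big)\ge1/k\quad\text{on }G_k.$$

Since $(\log n)^{-1}\sum_{k\le n}k^{-1}\mathbf 1_{G_k}\to1$ in mean, $\sum_kP_{k-1}(A_k)=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_k$ occur almost surely.

Now fix $j$ and put $B^j=\bigcup_{k\ge j}B_k$. Almost surely, $P_k(B^j)\ge g_k\ge c/2$ for infinitely many $k$. On the other hand, $P_k(B^j)\to\mathbf 1_{B^j}$ almost surely by martingale convergence. Hence $P(B^j)=1$ for every $j$. □

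We always apply this lemma at the noise levels $\epsilon=\epsilon_k$ defined by

$$N=kn_{k-1}=n_k/k. \tag{14}$$

At these levels $L\sim\log k$. Consequently $n_{k-1}/y\to0$ and $n_k/y\to\infty$ whenever $N\le y\le NL$.

## 3. Pathwise risk of the oracle and lower bounds

We begin with the oracle.

**Theorem 3.1.** *For $\pi_\beta$-almost every $\theta$,*

$$\limsup_{\epsilon\to0}\frac{R^*_\theta(\tilde f)}{LR_0}=\frac1\beta .$$

*Proof.* We have $R^*_\theta(\tilde f)=D(\beta,N)^2+O(R_0)$. Since $IN^{1-2\beta}\sim R_0$ and $\mathrm{LL}(N)\sim L$, the upper bound follows from (13).

For the lower bound take $\epsilon=\epsilon_k$ and $t\in(0,1)$. Put $c_i=a_i(1-w(i/N))$ and $v^2=\sum_{i\in J_k}c_i^2i^{-2\beta}$, so that $v^2\sim pR_0$. Let

$$h_i=\pm t\sqrt{2\log k}\;c_ii^{-2\beta}/v,\qquad i\in J_k,$$

with the sign of $E_{k-1}D(\beta,N)$. Then $|h|_\beta^2=2t^2\log k$, and adding $h$ to $\theta$ changes $D(\beta,N)$ by $\pm tv\sqrt{2\log k}$. The conditional law of $D(\beta,N)$ is normal. Hence Lemma 2.2 applies with $c=1/2$, with $G_k$ the whole space, and with $B_k=\{D(\beta,N)^2\ge2t^2v^2\log k\}$. Let $t\uparrow1$. □

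The next bound holds for all filters, including those that use $\beta$.

**Theorem 3.2.** *For every filter $\hat f$ and $\pi_\beta$-almost every $\theta$,*

$$\limsup_{\epsilon\to0}\frac{R^*_\theta(\hat f)}{r_\epsilon(2L)}\ge1 .$$

*Remark 3.1.* The noise levels at which the pathwise risk is large depend on the trajectory. At a given $\epsilon$, the pathwise risk of the oracle is of order $R_0$ in probability, which is why the iterated logarithm is invisible in the Bayes risk.

*Proof.* Take $\epsilon=\epsilon_k$, $M_0=N(2L)^p$ and $r=r_\epsilon(2L)$. By (7), $r\asymp\epsilon^2M_0=2LM_0^{1-2\beta}$. Fix $t\in(0,1)$, $\eta\in(0,t/2)$ and $A>1$. Let $K$ consist of the elements of $\Theta_\beta(2t^2L)$ supported by $(M_0/A,AM_0]$. For large $k$ this interval lies in $J_k$.

We first check that $K$ carries almost all of the minimax risk. On $\Theta_\beta(2t^2L)$, split $F$ into three parts. Estimate the part with $i\le M_0/A$ by the corresponding sum of $a_iX_i$, and the part with $i>AM_0$ by zero. For the middle part use a nearly minimax estimator for $K$, which by sufficiency need only involve the middle coordinates. By (8) and the triangle inequality,

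$$t\sqrt r\le\sqrt{r(K)}+\epsilon\Big(\sum_{i\le M_0/A}a_i^2\Big)^{1/2}+\sqrt{2LV(AM_0)}\le\sqrt{r(K)}+C\big(A^{-1/2}+A^{1/2-\beta}\big)\sqrt r .$$

Fix $A$ so large that $r(K)\ge(t-\eta)^2r$ for large $k$. The number $\Lambda=\sup_{h\in K}|F(h)|$ satisfies $\Lambda^2\le2LV(M_0/A)=O(r)$.

Now fix $(\theta_i)_{i\le n_{k-1}}$. We regard the rest of $\theta$ as a randomization in the problem of estimating $F(h)$, $h\in K$. Define

$$\delta_\theta(x)=\big[\hat f(x+\theta)-F(\theta)\big]_\Lambda,\qquad Z(\theta,h)=E_\xi\big(\delta_\theta(h+\epsilon\xi)-F(h)\big)^2 .$$

For $h\in K$ we have $Z(\theta,h)\le\min\{R^*_{\theta+h}(\hat f),4\Lambda^2\}$. By Jensen's inequality, the estimator $x\mapsto E_{k-1}\delta_\theta(x)$ has risk at most $E_{k-1}Z(\theta,h)$ at $h$. So some $h\in K$ satisfies $E_{k-1}Z(\theta,h)\ge(1-\eta)r(K)$. For this $h$,

$$P_{k-1}\big\{R^*_{\theta+h}(\hat f)\ge(1-2\eta)r(K)\big\}\ge\frac{\eta\,r(K)}{4\Lambda^2}\ge c>0,$$

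where $c$ depends neither on $k$ nor on the fixed coordinates. Since $L\sim\log k$, Lemma 2.2 applies with any $t'\in(t,1)$ in place of $t$. The upper limit in the theorem is therefore at least $(1-2\eta)(t-\eta)^2$ almost surely. Let $\eta\downarrow0$ and $t\uparrow1$. □

We now restrict the excess Bayes risk to $O(\rho R_0)$, where $\rho=\rho_\epsilon>0$ is a prescribed tolerance. Assume that

$$u=2\log(L^p/\rho)\quad\text{satisfies}\quad u\to\infty,\quad u=o(L), \tag{15}$$

and define $\omega>0$ and $M$ by

$$\omega^2=\Big(\frac{2L}p\Big)^p\Big(\frac u{1-p}\Big)^{1-p}R_0,\qquad M=N\Big(\frac{2(2\beta-1)L}u\Big)^p. \tag{16}$$

Then $N=o(M)$ and $M=o(NL)$. Using $2\beta-1=(1-p)/p$ and $R_0\sim I\epsilon^2N$, we get

$$(1-p)I\epsilon^2Mu\sim(1-p)^2\omega^2,\qquad2pILM^{1-2\beta}\sim p^2\omega^2. \tag{17}$$

**Theorem 3.3.** *Let (15) hold, and let a filter $\hat f$ satisfy $R_\pi(\hat f)\le(1+O(\rho))R_0$. Then for $\pi_\beta$-almost every $\theta$,*

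$$\limsup_{\epsilon\to0}\frac{R^*_\theta(\hat f)}{\omega^2}\ge1 .$$

*Remark 3.2.* The choice $\rho=1$ covers all filters with $R_\pi(\hat f)=O(R_0)$, that is, all filters that mimic the oracle in the sense of Babenko and Belitser (2011). In this case $u=2p\log L$, and $\omega^2$ is the second entry of the table in Section 1.

*Remark 3.3.* If merely $R_\pi(\hat f)=o(L^pR_0)$, the theorem applies with $\rho=R_\pi(\hat f)/R_0$ and gives $\limsup R^*_\theta(\hat f)/(L^pR_0)=\infty$ almost surely. So a filter with an envelope of the optimal order $L^pR_0$ must have Bayes risk at least of that same order along a sequence of noise levels.

*Proof.* Take $\epsilon=\epsilon_k$, $\eta\in(0,1/4)$ and $t=1-\eta$. Define $h$, supported by $J_k$, by

$$h_i=\frac{t\omega}{IM}\,a_iw(i/M),\qquad i\in J_k.$$

By (4), (5), (14) and (17),

$$F(h)\sim t\omega,\qquad|h|^2\sim t^2\epsilon^2u,\qquad|h|_\beta^2\sim2t^2L. \tag{18}$$

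The oracle hardly reacts to this perturbation:

$$0\le\tilde f(h)\le\frac{\omega}{IM}\sum_ia_i^2w(i/N)=O(\omega N/M)=o(\omega). \tag{19}$$

Consider the events

$$\Omega_1=\{|\hat f(X)-\tilde f(X)|>\eta\omega\},\qquad\Omega_2=\{|\tilde f(X)-F(\theta)|>\eta\omega\}.$$

By (6) and Chebyshev's inequality,

$$P(\Omega_1)=O(\rho R_0/\omega^2)=O(\rho L^{-p}u^{p-1})=o(e^{-u/2}),\qquad P(\Omega_2)=O(R_0/\omega^2)\to0 .$$

By Markov's inequality, the events

$$G_k=\{P_{k-1}(\Omega_1)\le e^{-u/2},\ P_{k-1}(\Omega_2)\le\eta^2/2\}$$

satisfy $P(G_k)\to1$.

Under $P_{k-1}$ the $X_i$ are independent normal variables with variances at least $\epsilon^2$. Since $\Phi^{-1}(e^{-u/2})\sim-\sqrt u$, relations (9) and (18) give, on $G_k$,

$$P_{k-1}\{|\hat f(X+h)-\tilde f(X+h)|>\eta\omega\}\le\Phi\big(\Phi^{-1}(e^{-u/2})+|h|/\epsilon\big)\to0 .$$

Furthermore, by (18) and (19),

$$F(\theta+h)-\tilde f(X+h)=F(\theta)-\tilde f(X)+(t+o(1))\omega .$$

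Combining these relations, we obtain on $G_k$, for large $k$,

$$P_{k-1}\{|\hat f(X+h)-F(\theta+h)|<(1-4\eta)\omega\}\le\eta^2 .$$

By Markov's inequality, with $P_{k-1}$-probability at least $1-\eta$ the conditional probability of this event given all of $\theta$ is at most $\eta$. Hence, on $G_k$,

$$P_{k-1}\{R^*_{\theta+h}(\hat f)\ge(1-\eta)(1-4\eta)^2\omega^2\}\ge1-\eta .$$

Apply Lemma 2.2 with any $t'\in(t,1)$, and let $\eta\downarrow0$. □

## 4. Adaptive filtering of a single trajectory

We now attain both lower bounds without using $\beta$. The smoothness is estimated from a short initial segment of the data, so that the estimator is independent of the observations that are then smoothed.

Let $m=\lceil\ell^8\rceil$, $\nu=4m$ and $S_\epsilon=\{1/2+k\ell^{-2}:k\in\mathbb N\}$. Let $\hat\beta$ be the point of $S_\epsilon$ nearest to

$$\frac12\log_2\frac{\sum_{i=m+1}^{2m}X_i^2}{\sum_{i=m+1}^{2m}X_{2i}^2}. \tag{20}$$

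Given statistics $Y_b$, $b\in S_\epsilon$, that depend only on $(X_i)_{i>\nu}$, define the plug-in filter

$$\hat f=\sum_{i\le\nu}a_iX_i+[Y_{\hat\beta}]_\ell . \tag{21}$$

Put $N_b=\epsilon^{-1/b}$, $W_b=\sum_{i>\nu}a_iw_b(i/N_b)X_i$ and $S'=\{b\in S_\epsilon:|b-\beta|\le\ell^{-2}\}$.

**Lemma 4.1.** *As $\epsilon\to0$, the filter (21) satisfies*

$$\|\hat f-\tilde f\|_\pi\le\max_{b\in S'}\|Y_b-W_\beta\|_\pi+O(\epsilon\ell^4), \tag{22}$$

*and, for almost every $\theta$,*

$$\|\hat f-F(\theta)\|_\theta\le\max_{b\in S'}\|Y_b-F_\nu\|_\theta+O(\epsilon\ell^4). \tag{23}$$

*Proof.* Replace $X$ by $\theta$ in the two sums in (20). The resulting sums have means of order $m^{1-2\beta}$, and the ratio of the means is exactly $4^\beta$. Each sum is a combination of $m$ independent $\chi_1^2$ variables with comparable weights. By Bernstein's inequality, both are within a relative error $m^{-3/8}\le\ell^{-3}$ of their means, except with probability at most $4\exp(-cm^{1/4})$. By the Borel–Cantelli lemma, this holds for all large $m$ almost surely.

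Except with probability $2\nu e^{-\ell^2/2}$, we have $\max_{i\le\nu}|\xi_i|\le\ell$. In that case the noise changes the square root of either sum by at most $\epsilon\ell\sqrt m=o(\ell^{-3}m^{1/2-\beta})$. When both bounds hold, (20) equals $\beta+O(\ell^{-3})$. Thus for small $\epsilon$ we have $P\{\hat\beta\notin S'\}\le\epsilon^3$. Likewise, for almost every $\theta$, $P_\theta\{\hat\beta\notin S'\}\le\epsilon^3$ for all small $\epsilon$.

To prove (23), note that $\|\sum_{i\le\nu}a_i(X_i-\theta_i)\|_\theta=O(\epsilon\ell^4)$. For small $\epsilon$ we have $|F_\nu|\le\ell$, and so

$$|[Y_{\hat\beta}]_\ell-F_\nu|\le\min\{|Y_{\hat\beta}-F_\nu|,2\ell\}.$$

Since $\hat\beta$ is independent of all the $Y_b$, conditioning on $\hat\beta$ gives (23).

For (22), the coordinates $i\le\nu$ contribute a centered variable with variance $\epsilon^2\sum_{i\le\nu}a_i^2(1-w(i/N))=O(\epsilon^2\ell^8)$. The variable $W_\beta$ is centered normal with variance at most $V(\nu)\le1$, so $\|W_\beta-[W_\beta]_\ell\|_\pi=O(\epsilon)$ by (10). Finally, $\|[Y_{\hat\beta}]_\ell-[W_\beta]_\ell\|_\pi$ is bounded by conditioning on $\hat\beta$ as before, because $\hat\beta$ is independent of $(X_i)_{i>\nu}$ under $P$ as well. □

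From now on, all estimates are uniform in $|b-\beta|\le\ell^{-2}$. For such $b$ we have $N_b\sim N$ and

$$\frac{i^{2b}}{i^{2\beta}}=1+O(1/\ell)\quad(i\le\epsilon^{-3}),\qquad\frac{\epsilon^2+i^{-2b}}{\epsilon^2+i^{-2\beta}}=1+O(1/\ell)\quad(i\in\mathbb N). \tag{24}$$

For the second relation, note that both powers of $i$ are at most $\epsilon^3$ when $i>\epsilon^{-3}$.

Our first filter attains the bound of Theorem 3.2. A minimax estimator cannot be applied directly, because $|\theta|_\beta=\infty$ almost surely. We first project the data on a subspace of dimension $o(L)$.

For $b\in S_\epsilon$, let $\mathcal J_b=\{j:\max(N_b,\nu)\le y_j\le N_bL\}$. If this set is empty, put $Y_b=0$. Otherwise the blocks $\Delta_j=(y_j,y_{j+1}]$, $j\in\mathcal J_b$, form an interval $(y',y'']$. Let $\Pi_b$ be the Euclidean orthogonal projection on the span of the vectors $(a_i\mathbf 1\{i\in\Delta_j\})_{i}$, $j\in\mathcal J_b$, and let

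$$K_b=\{h:\ \Pi_bh=h,\ |h|_b^2\le2L+L^{9/10}\}.$$

The statistic $\Pi_bX$ is sufficient for $K_b$. Choose an estimator $\delta_b(\Pi_bX)$ of $F$ whose maximal risk over $K_b$ is at most $r(K_b)+\epsilon^2$. Let $\hat f_1$ be the filter (21) with

$$Y_b=\sum_{\nu<i\le y'}a_iX_i+\delta_b(\Pi_bX).$$

**Theorem 4.1.** *For every $\beta>1/2$ and $\pi_\beta$-almost every $\theta$,*

$$\limsup_{\epsilon\to0}\frac{R^*_\theta(\hat f_1)}{r_\epsilon(2L)}=1 .$$

*Remark 4.1.* The benchmark $r_\epsilon(2L)$ is the minimax risk over all estimators, linear or not. We do not evaluate it in closed form; (7) determines it asymptotically within a factor $5/4$.

*Proof.* By Theorem 3.2, only the upper bound is needed. Let $\mu_j=\sum_{i\in\Delta_j}a_i\theta_i$ and $\alpha_j=\sum_{i\in\Delta_j}a_i^2$. Blocks with $\alpha_j=0$ are omitted from all sums below. The variables $Z_j=\mu_j/\sqrt{\operatorname{Var}\mu_j}$ are independent and standard normal.

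We use the inequality $P\{\chi_d^2\ge d+2\sqrt{dx}+2x\}\le e^{-x}$ of Laurent and Massart (2000), with $d=d_j=\lceil(\log j)^{2/3}\rceil$ and $x=\log j+2\log\log j$. By the Borel–Cantelli lemma, almost surely

$$\sum_{l=j}^{j+d_j-1}Z_l^2\le2\log j+O\big((\log j)^{5/6}\big)\quad\text{as }j\to\infty. \tag{25}$$

Fix $\theta$ satisfying (12), (23) and (25), and let $b\in S'$.

By (11), $y'\sim N$ and $y''\sim NL$. Also, for $j\in\mathcal J_b$,

$$\log j=L+O(\log L),\qquad y_{j+1}/y_j=1+O(L^{-1/2}),\qquad|\mathcal J_b|=O(\sqrt L\log L)=o(d_j).$$

On the block $\Delta_j$ we have $(\Pi_b\theta)_i=a_i\mu_j/\alpha_j$, and $\operatorname{Var}\mu_j\le\alpha_jy_j^{-2\beta}$. Applying (25) at the first element of $\mathcal J_b$, we get

$$|\Pi_b\theta|_\beta^2\le\sum_{j\in\mathcal J_b}y_{j+1}^{2\beta}\frac{\mu_j^2}{\alpha_j}\le\sum_{j\in\mathcal J_b}\Big(\frac{y_{j+1}}{y_j}\Big)^{2\beta}Z_j^2\le2L+O(L^{5/6}).$$

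By (24), it follows that $\Pi_b\theta\in K_b$ for all small $\epsilon$. By (24) again, $K_b\subset\Theta_\beta((2+o(1))L)$.

The statistic $\Pi_bX$ has the same law under $\theta$ as under $\Pi_b\theta$. Therefore, by (8),

$$\|\delta_b(\Pi_bX)-F(\Pi_b\theta)\|_\theta^2\le r(K_b)+\epsilon^2\le(1+o(1))r_\epsilon(2L).$$

Since $F(\Pi_b\theta)=\sum_{j\in\mathcal J_b}\mu_j=F_{y'}-F_{y''}$, we obtain

$$\|Y_b-F_\nu\|_\theta\le O(\epsilon\sqrt N)+(1+o(1))\sqrt{r_\epsilon(2L)}+|F_{y''}| .$$

By (12), $F_{y''}^2=O(\epsilon^2NL^{2-2\beta})$. We have $2-2\beta<p$, because $2\beta+1/(2\beta)>2$. So by (7) the first and last terms are $o(\sqrt{r_\epsilon(2L)})$. Now apply (23). □

Our second filter attains the bound of Theorem 3.3 and is explicit. Given the tolerance $\rho$, put

$$u_b=\max\{1,2\log(L^{1/(2b)}/\rho)\},\qquad M_b=N_b\Big(\frac{2(2b-1)L}{u_b}\Big)^{1/(2b)},$$

$$T_b=\sum_{i>\nu}a_iw_b(i/M_b)X_i,\qquad\sigma_b^2=\sum_{i>\nu}a_i^2\big(w_b(i/M_b)-w_b(i/N_b)\big)^2(\epsilon^2+i^{-2b}).$$

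Let $\hat f_2$ be the filter (21) with

$$Y_b=T_b+[W_b-T_b]_{\lambda_b},\qquad\lambda_b=\sigma_b\sqrt{u_b}.$$

Thus $Y_b$ follows the Wiener filter $W_b$, but is never allowed to move further than $\lambda_b$ from the undersmoothed filter $T_b$.

**Theorem 4.2.** *For every $\beta>1/2$ for which (15) holds,*

$$R_\pi(\hat f_2)\le(1+o(\rho))R_0,\qquad\limsup_{\epsilon\to0}\frac{R^*_\theta(\hat f_2)}{\omega^2}=1\quad\text{for }\pi_\beta\text{-almost every }\theta .$$

*Remark 4.2.* For $\rho=1$, condition (15) holds for all $\beta>1/2$. A single filter then has Bayes risk $(1+o(1))R_0$ for every $\beta$, together with the smallest envelope among all filters that mimic the oracle. In particular, allowing a larger constant factor in the Bayes risk does not improve the envelope.

*Proof.* Let $b\in S'$. Then $u_b=u+o(1)$, $M_b\sim M$ and $N_b=o(M_b)$.

We first evaluate the threshold. By (4) and (5), the part of $\sigma_b^2$ containing $\epsilon^2$ is $(1+o(1))(1-p)I\epsilon^2M$. Since $0\le w_b(i/M_b)-w_b(i/N_b)\le1-w_b(i/N_b)$, the other part is at most

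$$\sum_ia_i^2\big(1-w_b(i/N_b)\big)^2i^{-2b}\le\epsilon^2\sum_ia_i^2w_b(i/N_b)=O(\epsilon^2N).$$

Together with (17), this gives

$$\sigma_b^2\sim(1-p)I\epsilon^2M,\qquad\lambda_b\sim(1-p)\omega. \tag{26}$$

Consider the Bayes risk. Under $P$, the variable $W_b-T_b$ is centered normal, with variance $\sigma^2=\sigma_b^2(1+O(1/\ell))$ by (24). As $u=o(\ell)$, we have $\lambda_b^2/\sigma^2=u+o(1)$. By (10), (15), (16) and (26),

$$\|Y_b-W_b\|_\pi^2=O(\epsilon^2Me^{-u/2})=O(\rho R_0u^{-p})=o(\rho R_0). \tag{27}$$

Next we compare $W_b$ with $W_\beta$. For $s$ between $b$ and $\beta$, put $v_i=w_s(i/N_s)=(1+\epsilon^2i^{2s})^{-1}$. Then $\partial_sv_i=-2v_i(1-v_i)\log i$ and $(1-v_i)(\epsilon^2+i^{-2s})=\epsilon^2$. By (24), (5) and the bound $\log i\le\log N+\log(1+i/N)$,

$$\sum_ia_i^2(\partial_sv_i)^2(\epsilon^2+i^{-2\beta})\le C\epsilon^2\sum_ia_i^2v_i^2\log^2i=O(\ell^2R_0).$$

Integrating over $s$ by Minkowski's inequality, we get

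$$\|W_b-W_\beta\|_\pi^2=O(\ell^{-2}R_0). \tag{28}$$

By (15), $\rho\ge e^{-u/2}=\ell^{-o(1)}$, so both (28) and $\epsilon^2\ell^8$ are $o(\rho R_0)$. The first assertion now follows from (6), (22), (27) and (28).

It remains to bound the pathwise risk. Fix a square summable $\theta$ satisfying (13) and (23). Under $P_\theta$, the variance of $T_b$ is $O(\epsilon^2M)=O(\omega^2/u)=o(\omega^2)$, and

$$E_\theta T_b-F_\nu=-D(b,M_b)+\sum_{i\le\nu}a_i\big(1-w_b(i/M_b)\big)\theta_i .$$

In the last sum, $1-w_b(i/M_b)\le(\nu/N_b)^{2b}=\epsilon^2\nu^{2b}$, so the sum is $O(\epsilon)$ by the Cauchy–Schwarz inequality. Since $\mathrm{LL}(M_b)\sim L$, relations (13) and (17) give $|D(b,M_b)|\le(p+o(1))\omega$. Hence, by (26),

$$\|Y_b-F_\nu\|_\theta\le\lambda_b+\|T_b-F_\nu\|_\theta\le(1-p)\omega+p\omega+o(\omega).$$

By (23), the upper limit in the theorem is at most one. By the first assertion and Theorem 3.3, it is at least one almost surely. □
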